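# One-Round GNN Policies for Inventory Networks: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvo, Russo, Kanoria and Lee (2023) proved that, when one warehouse supplies $K$ stores facing a common demand shock, a graph neural network (GNN) policy with one round of message passing is within a factor $1+C/\sqrt K$ of optimal. We give a short proof of the detailed form of their theorem, with an explicit constant. The idea is to charge total inventory a random price of mean zero. No policy can affect the expected charge, and the charged cost separates into one newsvendor problem per store. The solutions of these problems supply both the policy and the matching lower bound. No dynamic programming is needed.

## 1. Introduction

A warehouse that serves many stores must decide how much to buy and how to divide what it has. The state of this control problem has one coordinate per location, so it is useful to know when a single shared statistic is enough to coordinate the network. Alvo et al. (2023, Theorems 1 and 2, Appendix D) established such a result for a stylized model with correlated demand. Each store needs only its own data and the total inventory, which a GNN can broadcast in one round.

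**The difficulty in the existing proof.** Their proof, the only one we know of, uses two propositions and about a dozen lemmas. Most of that work addresses two problems.

- **Problem 1: Comparing with every policy.** They build two relaxed dynamic programs. Four backward inductions reduce the state, prove convexity, order the value functions and establish stationarity. A perturbation argument and the KKT conditions then locate the store targets.
- **Problem 2: An unobserved shock.** The policy must guess whether the last shock was high or low. They bound the probability of a wrong guess and its cost separately.

### 1.1 Our Approach

- **For Problem 1, we use a mean-zero price.** An order is placed before the next shock occurs. A price that depends on this shock and has mean zero is therefore uncorrelated with the order. Adding it to the cost gives a lower bound one period and one location at a time. The price has one free parameter, which the intermediate value theorem selects.
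- **For Problem 2, we use the triangle inequality.** The policy guesses the shock whose mean demand is nearest to the observed demand. On every sample path, its distance from the ideal allocation is then at most three times the aggregate demand noise.

### 1.2 Summary of contributions

The theorem and the form of the policy are due to Alvo et al. Our contribution is a proof from one lemma and two short propositions. It keeps every conclusion: the rate, uniformity in the horizon, stationarity, the threshold rule, proportional allocation, and continuity of the targets in the store parameters.

Both proofs need warehouse storage to be no dearer than store storage. Alvo et al. use this in their proof without listing it as a hypothesis. Section 3.1 shows that the detailed theorem is false without it.

### 1.3 Further related literature

**Distribution systems.** The relaxations of Alvo et al. follow Federgruen and Zipkin (1984). Kunnumkal and Topaloglu (2008) obtain bounds by dualizing the nonnegativity of shipments. Gallego et al. (2007) and Marklund and Rosling (2012) prove many-store asymptotic results in other models.

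**Duality in stochastic control.** Mean-zero multipliers for nonanticipativity go back to Rockafellar and Wets (1976). Our lower bound is an elementary instance of that idea, and of the penalty method of Brown et al. (2010). Brown and Zhang (2022) use Lagrangian relaxations to prove asymptotic optimality for many projects that share a resource and a signal. We use no theorem from these papers.

**Ingredients we retain.** From Alvo et al. we keep the observation that stores always begin a period at or below their targets, the variance estimate for aggregate demand, and the use of a cost lower bound linear in $K$. Priced newsvendor problems also appear in their KKT conditions. Quadratic regularization and the nearest-point inequality are standard devices.

## 2. Asymptotic Optimality with One Warehouse and Many Stores

**Example 1.** A warehouse $w$ supplies stores $k\in[K]$ for $T$ periods, starting from zero inventory. Unmet demand is backlogged. Warehouse orders arrive after one period, and shipments to stores arrive at once.

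Store $k$ faces demand $\xi_t^k=B_tU_t^k$. The shock $B_t$ equals $\gamma^H$ with probability $q\in(0,1)$ and $\gamma^L\in(0,\gamma^H)$ otherwise. The variable $U_t^k$ is uniform on $[\underline u^k,\overline u^k]$, where $\overline u^k\in[1/\kappa,\kappa]$. All the $B_t$ and $U_t^k$ are independent.

Store $k$ has underage cost $p^k\in[\underline p,\overline p]$ and holding cost $h^k\in[\underline h,\overline h]$, where $\underline p,\underline h>0$. The warehouse holding cost satisfies $0\le h^w\le\min_k h^k$. Write $m^k=\gamma^L\underline u^k$ and $M^k=\gamma^H\overline u^k$ for the smallest and largest demands at store $k$.

**Assumption 1.** $M^k-m^k\le m^k$ for all $k$. In particular, $m^k>0$.

**Assumption 2.** $(1-q)h^w\le q\,\underline p$.

**Definition 1** (Alvo et al. 2023, Algorithm 1 with one round). The graph has an edge $(0,w)$ from the outside supplier and edges $(w,k)$ to the stores. A *1-round GNN policy* performs the following steps, each using one function shared by all nodes or all edges.

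1. Embed each node from its local data. Then embed each edge from the embeddings of its endpoints.
2. Add to each location's embedding a function of that embedding and of $z_{\rm in},z_{\rm out}$. These are the sums of its incoming and outgoing edge embeddings, each divided by the square root of the number of terms. Empty sums give zero.
3. Add to each edge embedding a function of that embedding and of its updated endpoints.
4. Read a request from each edge embedding, and pass the store requests through a feasibility layer.

We use the *proportional allocation* layer. It fills nonnegative requests if the warehouse has enough stock. Otherwise it scales them by a common factor so that they exactly empty the warehouse.

Let $J_1^\pi$ be the expected total cost of a policy $\pi$, and set
$$\overline c=\max\{\overline p,\overline h\},\qquad \underline c=\min\{\underline p,\underline h\},\qquad \overline M=\gamma^H\kappa .$$

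**Theorem 1.** *In Example 1, under Assumptions 1 and 2, for all $K$ and $T$ there is a 1-round GNN policy $\tilde\pi$ such that*
$$\frac{J_1^{\tilde\pi}}{\inf_\pi J_1^\pi}\le 1+\frac{C}{\sqrt K},\qquad C=\frac{4\,\overline c\,\gamma^H\kappa^2}{\underline c\,\min\{q,1-q\}\,(\gamma^H-\gamma^L)}. \tag{1}$$
*The infimum is over all feasible nonanticipating policies.*

### 2.1 Problem instantiation

**State and actions.** The state is the inventory vector $I_t=(I_t^w,I_t^1,\dots,I_t^K)$. A policy chooses an order $a_t^w\ge0$ and shipments $a_t^k\ge0$ with $\sum_{k\in[K]}a_t^k\le I_t^w$. The stock after shipment is the vector $x_t\in\mathcal X=\mathbb R_+\times\mathbb R^K$ given by
$$x_t^w=I_t^w-\sum_{k\in[K]}a_t^k,\qquad x_t^k=I_t^k+a_t^k .$$
Total inventory is $Z_t=\mathbf 1\cdot I_t=\mathbf 1\cdot x_t$.

**Random variables.** Aggregate demand is $\Xi_t=\sum_k\xi_t^k$. Let $\mu^k=\mathbb E U_t^k$, so that $\mu^k\ge 1/(2\kappa)$. For $s\in\{H,L\}$, let
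$$D^s=\mathbb E[\Xi_t\mid B_t=\gamma^s]=\gamma^s\sum_k\mu^k .$$

**Transitions.** We have $I_{t+1}^k=x_t^k-\xi_t^k$ and $I_{t+1}^w=x_t^w+a_t^w$. Hence
$$Z_{t+1}=Z_t+a_t^w-\Xi_t. \tag{2}$$

**Costs.** Let $\mathcal R^k=(\underline u^k,\overline u^k,p^k,h^k)$, and let $\mathcal H$ be the set of parameter vectors allowed above. For a store with parameters $\mathcal R=(\underline u,\overline u,p,h)$ and demand $\xi$, put
$$\ell(y;\mathcal R)=\mathbb E\big[p(\xi-y)^++h(y-\xi)^+\big].$$
Since $x_t$ is independent of period-$t$ demand,
$$J_1^\pi=\sum_{t=1}^T\mathbb E\,c(x_t),\qquad\text{where}\quad c(x)=h^wx^w+\sum_k\ell(x^k;\mathcal R^k).$$
The function $c$ is $\overline c$-Lipschitz for the norm $\|\cdot\|_1$.

### 2.2 Proof overview

Theorem 1 follows from the next statement, which also specifies the policy.

**Theorem 2.** *Under the hypotheses of Theorem 1, there are a scalar $y^w$ and continuous functions $\underline G,\overline G:\mathcal H\to\mathbb R_+$ with the following property. Let the warehouse order $y^w-Z_t$, and let store $k$ request $(y_t^k-I_t^k)^+$, where*
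$$y_t^k=\begin{cases}\overline G(\mathcal R^k)&\text{if } y^w-Z_t<(D^H+D^L)/2,\\[2pt] \underline G(\mathcal R^k)&\text{otherwise.}\end{cases} \tag{3}$$
*With proportional allocation, this is a feasible, stationary, 1-round GNN policy $\tilde\pi$ that satisfies (1).*

**Representation as a GNN policy.** As in Alvo et al., the warehouse computes $Z_t$ and broadcasts it. Embed store $k$ as $(I_t^k,\mathcal R^k,0,0)$, the warehouse as $(I_t^w,\mathbf 0,1,0)$, and the supplier as zero. The next-to-last coordinate $\tau$ marks the warehouse. Each edge copies the embedding of its receiver.

The update at node $j$ adds $\tau\,(I_t^j+\sqrt K\,z_{\rm out}(1))$ to its last coordinate. This equals $Z_t$ at the warehouse and zero elsewhere. The edge update adds the last coordinates of both endpoints to that of the edge. Every edge touches the warehouse, so it now holds $Z_t$ together with its receiver's data. These determine the order and the requests in Theorem 2.

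**Proof strategy.** We construct target stock vectors $v_H$ and $v_L$, to be held after a high and a low shock respectively, and set
$$V=q\,c(v_H)+(1-q)\,c(v_L).$$
The *converse bound* shows that every policy pays at least $V-O(1)$ in each period after the first. *Achievability* shows that $\tilde\pi$ pays at most $V+O(\sqrt K)$.

### 2.3 Converse bound

The targets nearly minimize the cost once inventory carries a suitable price.

**Lemma 1.** *There are prices $\theta_H,\theta_L$ with $q\theta_H+(1-q)\theta_L=0$, a level $y^w\ge0$, and vectors $v_H,v_L\in\mathcal X$ such that, for $s\in\{H,L\}$:*

*(a) $\mathbf 1\cdot v_s=y^w-D^s$, and $v_H\le v_L$ coordinatewise.*

*(b) $v_s^k\in[m^k,M^k]$ for every store $k$. Moreover, $v_H^k=\underline G(\mathcal R^k)$ and $v_L^k=\overline G(\mathcal R^k)$ for continuous functions $\underline G,\overline G:\mathcal H\to\mathbb R_+$.*

*(c) $c(x)+\theta_s\,\mathbf 1\cdot(x-v_s)\ge c(v_s)-\overline c\,\overline M$ for all $x\in\mathcal X$.*

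Under any policy, the price term in (c) averages to zero. This gives the lower bound.

**Proposition 1.** *Under any feasible nonanticipating policy, $\mathbb E\,c(x_t)\ge V-\overline c\,\overline M$ for all $t\ge2$.*

### 2.4 Achievability

Let $\tilde\pi$ be the policy of Theorem 2, with $y^w$, $\underline G$ and $\overline G$ taken from Lemma 1.

**Proposition 2.** *The policy $\tilde\pi$ is feasible, and under it $\mathbb E\,c(x_t)\le V+\overline c\,\overline M\sqrt K$ for all $t\ge2$.*

We prove these three statements in order and then deduce Theorem 2.

### 2.5 Proof of Lemma 1

**One store.** Let $\varepsilon=\overline c/(\overline MK)$. For $\theta\in\mathbb R$ and $\mathcal R\in\mathcal H$, with demand range $[m,M]=[\gamma^L\underline u,\gamma^H\overline u]$, define
$$G(\theta,\mathcal R)=\operatorname*{arg\,min}_{y\in[m,M]}\big\{\ell(y;\mathcal R)+\theta y+\varepsilon y^2\big\}.$$
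The minimizer is unique by strict convexity. The objective is jointly continuous, and the endpoints are continuous in $\mathcal R$. So along a convergent sequence of parameters, every limit point of the minimizers solves the limiting problem. Hence $G$ is continuous.

Adding the optimality inequalities at two prices gives $(\theta-\theta')\big(G(\theta,\mathcal R)-G(\theta',\mathcal R)\big)\le0$. Thus $G$ is nonincreasing in $\theta$.

Suppose that $-h\le\theta\le p$. Then $\ell(y;\mathcal R)+\theta y$ has slope $\theta-p\le0$ to the left of $m$, and slope $\theta+h\ge0$ to the right of $M$. Its minimum over $\mathbb R$ is therefore attained in $[m,M]$, where $0\le\varepsilon y^2\le\overline c\,\overline M/K$. Consequently,
$$G(\theta,\mathcal R)\ \text{ minimizes }\ \ell(y;\mathcal R)+\theta y\ \text{ over }\mathbb R\text{ to within }\ \overline c\,\overline M/K. \tag{4}$$

**Choosing the price.** A low shock leaves $D^H-D^L$ more units on average than a high one. For $\lambda\in[0,h^w]$, consider the prices $\theta_L=-\lambda$ and $\theta_H=\lambda(1-q)/q$, which have mean zero. The part of the surplus that the stores do not absorb at these prices is
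$$r(\lambda)=D^H-D^L-\sum_k\big[G(\theta_L,\mathcal R^k)-G(\theta_H,\mathcal R^k)\big].$$
The function $r$ is continuous, and $r(0)>0$. If $r(h^w)\ge0$, take $\lambda=h^w$. Otherwise, take $\lambda$ to be a zero of $r$. In both cases,
$$r(\lambda)\ge0,\qquad (h^w+\theta_L)\,r(\lambda)=0. \tag{5}$$

Set $\underline G=G(\theta_H,\cdot)$ and $\overline G=G(\theta_L,\cdot)$, and define
$$v_H=\big(0,(\underline G(\mathcal R^k))_k\big),\qquad v_L=\big(r(\lambda),(\overline G(\mathcal R^k))_k\big),\qquad y^w=D^H+\mathbf 1\cdot v_H .$$
Part (b) holds by construction. Part (a) follows from the definition of $r$, the inequality in (5), and the monotonicity of $G$.

For (c), Assumption 2 gives $-h^k\le-h^w\le\theta_L\le\theta_H\le\underline p\le p^k$. Write
$$c(x)+\theta_s\,\mathbf 1\cdot x=(h^w+\theta_s)\,x^w+\sum_k\big[\ell(x^k;\mathcal R^k)+\theta_sx^k\big].$$
The first term is nonnegative on $\mathcal X$. It vanishes at $v_H$ because $v_H^w=0$, and at $v_L$ by (5). By (4), $v_s$ minimizes each of the other $K$ terms to within $\overline c\,\overline M/K$. Summing proves (c). ∎

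### 2.6 Proof of Proposition 1

Define the random label $s$ by $B_{t-1}=\gamma^s$, so that $\mathbb E\,c(v_s)=V$ and $\mathbb E\,\theta_s=0$. We may assume $\mathbb E\,c(x_t)<\infty$. By Lemma 1(c), it suffices to show that
$$\mathbb E\big[\theta_s\,\mathbf 1\cdot(x_t-v_s)\big]=0.$$
If $h^w=0$, both prices are zero. Otherwise $c$ grows at least linearly in $\|x\|_1$ on $\mathcal X$, so $x_t$ is integrable. By (2) and Lemma 1(a),
$$\mathbf 1\cdot(x_t-v_s)=\big(Z_{t-1}+a_{t-1}^w-y^w\big)-\big(\Xi_{t-1}-D^s\big).$$
The first bracket is fixed before $B_{t-1}$ is drawn, so it is independent of the mean-zero variable $\theta_s$. The second is bounded and has mean zero given $s$. Each bracket, multiplied by $\theta_s$, therefore has expectation zero. ∎

### 2.7 Proof of Proposition 2

By (2), $Z_t=y^w-\Xi_{t-1}$ for $t\ge2$. The warehouse thus orders $y^w\ge0$ in the first period and $\Xi_{t-1}\ge0$ afterwards, so $\tilde\pi$ is feasible.

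Next, $I_t^k\le m^k\le y_t^k$ in every period. This holds at $t=1$. If it holds at $t$, then $x_t^k\le y_t^k\le M^k$, and Assumption 1 gives $I_{t+1}^k\le M^k-m^k\le m^k$. Each store therefore requests exactly $y_t^k-I_t^k$.

Fix $t\ge2$, and again let $B_{t-1}=\gamma^s$. Rule (3) uses the store targets of $v_{\hat s}$, where $D^{\hat s}$ is a point of $\{D^H,D^L\}$ nearest to $\Xi_{t-1}$. If all requests are filled, $x_t$ and $v_{\hat s}$ differ only at the warehouse. If not, the warehouse is emptied and $x_t\le v_{\hat s}$ coordinatewise. In both cases the coordinates of $x_t-v_{\hat s}$ share one sign, so
$$\|x_t-v_{\hat s}\|_1=|Z_t-\mathbf 1\cdot v_{\hat s}|=|\Xi_{t-1}-D^{\hat s}|.$$
Lemma 1(a) likewise gives $\|v_{\hat s}-v_s\|_1=|D^{\hat s}-D^s|$. Since $|\Xi_{t-1}-D^{\hat s}|\le|\Xi_{t-1}-D^s|$, the triangle inequality yields
$$\|x_t-v_s\|_1\le|\Xi_{t-1}-D^{\hat s}|+|D^{\hat s}-D^s|\le3\,|\Xi_{t-1}-D^s| .$$

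Finally, $\Xi_{t-1}-D^s=B_{t-1}\sum_k(U_{t-1}^k-\mu^k)$, and the sum has variance at most $K\kappa^2/12$. By the Lipschitz property of $c$ and the Cauchy–Schwarz inequality,
$$\mathbb E\,c(x_t)-V\le3\,\overline c\,\gamma^H\kappa\sqrt{K/12}\le\overline c\,\overline M\sqrt K. \qquad ∎$$

### 2.8 Proof of Theorem 2

The system starts empty, so $x_1=0$ under every policy. Propositions 1 and 2 then give
$$J_1^{\tilde\pi}-\inf_\pi J_1^\pi\le(T-1)\,\overline c\,\overline M(\sqrt K+1)\le2T\,\overline c\,\overline M\sqrt K .$$
For every $y$, Jensen's inequality conditional on the shock gives
$$\ell(y;\mathcal R^k)\ge\underline c\,\big(q|\gamma^H\mu^k-y|+(1-q)|\gamma^L\mu^k-y|\big)\ge\frac{\underline c\,\min\{q,1-q\}(\gamma^H-\gamma^L)}{2\kappa}=:\beta .$$
Hence $\inf_\pi J_1^\pi\ge\beta KT$. Dividing proves (1) with $C=2\overline c\,\overline M/\beta$. Together with the representation in Section 2.2, this proves Theorem 2, and therefore Theorem 1. ∎

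## 3. Conclusion

### 3.1 Discussion on main assumptions

Nothing in this subsection is needed for the proof above.

**Nondegeneracy.** Example 1 states explicitly that $0<q<1$ and $\underline p,\underline h>0$. The proof of Alvo et al. needs the same conditions, since it divides by a multiple of $q(1-q)\min\{\underline p,\underline h\}$.

**Continuity of the targets.** When $\gamma^L\overline u<\gamma^H\underline u$, the support of demand has a gap, and exact newsvendor quantiles can jump as the parameters vary. The term $\varepsilon y^2$ removes these jumps at a cost of $O(1)$ per period.

**Cheaper storage at the warehouse.** Alvo et al. invoke $h^w<h^k$ when they bound the store targets, and we use $h^w\le h^k$. The following instance shows that this condition cannot be deleted from Theorem 2.

Take $T=3$, $q=1/2$, $\gamma^L=2$, $\gamma^H=3$ and $h^w=1$. There are $n$ small stores with $U\equiv1$, $p=1$, $h=1/54$, and $n$ large stores with $U\equiv6$, $p=3$, $h=1$. Assumptions 1 and 2 hold, and period 1 costs $47.5n$ under every policy.

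A large store has $\ell(y)\ge3+|y-18|$, with equality at $y=18$. Let $X_t$ be the stock after shipment at the warehouse and the large stores together. Then $c(x_t)\ge3n+|X_t-18n|$. A policy that orders $y^w-Z_t$ has $a_2^w=\Xi_1$. On the event $\{B_1=2,\ B_2=3\}$, which has probability $1/4$, this forces
$$X_3\le X_2+14n-18n=X_2-4n .$$
Its expected cost over periods 2 and 3 is therefore at least $6n+4n/4=7n$.

Now consider the policy that orders $42n$ and then $21n$. In periods 2 and 3 it raises each large store to $18$ and splits the remaining stock equally among the small stores. Their levels lie in $[3,10]$ and then in $[3,17]$, so they never run short. These two periods cost at most $6n+27n/54=6.5n$.

Every policy of the form in Theorem 2 thus has cost ratio at least $54.5/54$, for all $n$. Replacing each constant $U\equiv u$ by a uniform variable on $[u-\eta,u]$ changes these estimates by $O(\eta n)$. The failure therefore persists for small fixed $\eta>0$.

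### 3.2 Summary and Outlook

One scalar $\lambda$ determines both the policy and the certificate of its near-optimality. Assumption 2 and the condition $h^w\le h^k$ keep the prices in $[-h^k,p^k]$, so the targets can be chosen inside the range of demand. Assumption 1 ensures that no store ever starts above such a target. The lower bound relies on each shock being independent of the past, and extending it to persistent shocks is a natural next question.
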